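# Global Control of Multi-Robot Systems for Cooperative Object Transport with a Sharp Acceleration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how $N$ velocity-controlled spherical robots can push a spherical object in $\mathbb R^n$, $n\ge2$, through frictionless elastic contacts, so that it follows a velocity command with bounded first and second derivatives. Wu, Qin, Liu and Jiang obtained practical tracking with at least $n+1$ robots, for slowly varying commands and initial states near a caging formation. We solve the global problem for locally Lipschitz memoryless controllers that use positions only relative to the object. Let $A_N$ be the supremum of the accelerations that the robots can produce. Any prescribed accuracy can be reached from all initial states, uniformly over the commands, if and only if the bound on the commanded acceleration is below $A_N$ and either $N\ge2$ or $n$ is even. The criterion covers nonlinear monotone contact laws. It also covers indentation limits and collision avoidance, with $A_N$ computed under these constraints. Accuracy $\delta$ is achieved with relative robot speeds of order $1/\delta$, and this order is optimal under an indentation limit. For controllers that are invariant under changes of inertial frame, the threshold is $A_N$ in even dimensions. In odd dimensions it is at most $A_{N-1}$, with equality when collisions between robots are ignored.

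## I. Introduction

A robot that touches an object without grasping it can only push. The classical remedy is caging, in which enough robots surround the object to confine its motion [2], [3]. Caging leaves open how many robots a feedback controller really needs, from which states it can succeed, and how much of the team's strength it can use.

Reference [1] gave a stability analysis for a dynamic model with spherical bodies and elastic contacts. Its controller assigns fixed contact directions to the robots and distributes the force by quadratic programming (QP). The directions must positively span $\mathbb R^n$, so $N\ge n+1$. Theorem 1 of [1] shows that the velocity error is ultimately bounded by some constant, provided that the first two derivatives of the command are small and the initial state is near the nominal formation. Nonlinear contact forces and safety constraints are listed there as future work.

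Other recent results concern different models. Reference [4] proved obstacle avoidance for a free-flying body pushed by at least four robots, using a hybrid controller with mixed-integer allocation. Reference [5] characterized force closure for four contacts on a rectangle. Reference [6] proved convergence of the object's orientation while the active contacts remain fixed. Reference [7] demonstrated single-point pushing with force feedback in experiments. We know of no earlier global tracking theorem for the model of [1].

The main difficulty is topological. The robots must go around the object and around one another, so their configuration space is not contractible. Continuous feedback therefore cannot bring them to a desired formation from every state [8]. For a gradient controller, the obstruction appears as unwanted critical points of the potential [9].

In this paper, we keep these critical points and move all of them to configurations that push the object in a useful direction. The robots then either descend the potential, which they cannot do for long, or reduce the velocity error. We also prove that the conditions of the resulting design are necessary. For $n\ge2$, the comparison with [1] is as follows.

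| | Theorem 1 of [1] | This paper |
|---|---|---|
| Initial states | near a formation | all admissible states |
| Robots | at least $n+1$ | one for even $n$, two for odd $n$; minimal |
| Commanded acceleration | sufficiently small | any bound below $A_N$; sharp |
| Second derivative of the command | sufficiently small | any bound |
| Ultimate error | some constant | any prescribed $\delta>0$ |
| Contact law | linear | Lipschitz and strictly monotone |
| Indentation limits and collisions | not treated | enforced for all time |
| Controller | Lipschitz, memoryless | smooth, memoryless |

Several ingredients come from earlier work. Deforming potentials by diffeomorphisms is central to navigation functions [9] and to the synergistic potentials of hybrid control [10]. Spreading the orbits of a circle action by a diffeomorphism is the Anosov–Katok conjugation idea, as used in [11]. Dither is classical [12]. Our obstructions in odd dimensions adapt the Euler-characteristic test of Kvalheim and Koditschek [13].

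## II. Problem Formulation

Throughout, $n\ge2$. We write $\mathbb S$ and $\mathbb B$ for the unit sphere and the closed unit ball of $\mathbb R^n$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. We fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

### A. A Cooperative Object Transport System

The robots have radius $D>0$ and the object has radius $D_o>0$. Put $R=D+D_o$. Their centers $p_1,\dots,p_N$ and $p_o$ obey

$$
\dot p_i=v_i,\qquad \dot p_o=v_o,\qquad \dot v_o=f(q):=-\sum_{i=1}^N\kappa(|q_i|)\,\hat q_i, \tag{1}
$$

where $q_i=p_i-p_o$, $\hat q_i=q_i/|q_i|$, $q=(q_1,\dots,q_N)$, and the $v_i$ are the inputs. The contact law $\kappa:[0,\infty)\to[0,\infty)$ is Lipschitz, strictly decreasing on $[0,R]$, and zero on $[R,\infty)$.

Fix $\rho\in[0,R)$. We consider two choices for the open set $\mathcal Q$ of admissible configurations:

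- in the *basic model*, $\mathcal Q=\{q:|q_i|>\rho\text{ for all }i\}$;
- in the *collision-free model*, we also require $|q_i-q_j|>2D$ for all $i\ne j$.

A positive $\rho$ limits the indentation at each contact to $R-\rho$. In either model, define

$$
A_N=\sup_{q\in\mathcal Q}|f(q)|,\qquad A_0=0. \tag{2}
$$

In the basic model, $A_N=N\kappa(\rho)$.

**Remark 1.** The system of [1] is the basic model with $\rho=0$ and $\kappa(r)=k_f\max\{R-r,0\}$, so there $A_N=Nk_f(D+D_o)$. We exclude $n=1$ because robots on a line cannot pass the object, which rules out global tracking.

### B. Control Objective and Assumptions

Let $\bar a>0$ and $J>0$ be given. Neither is assumed small.

**Assumption 1.** The command $v_c:[0,\infty)\to\mathbb R^n$ is smooth and bounded, with $|\dot v_c|\le\bar a$ and $|\ddot v_c|\le J$.

No bound on $|v_c|$ is supplied to the designer. Let $e=v_o-v_c$. A *controller* is a law

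$$
v_i=v_o+u_i(q,e,v_c,\dot v_c),\qquad i=1,\dots,N, \tag{3}
$$

with $u=(u_1,\dots,u_N)$ locally Lipschitz. This is the controller form of [1], with the positions entering through $q$. We call the controller *frame-invariant* if $u=u(q,e,\dot v_c)$. Such a law is the same for all observers moving at constant velocity. The QP controller of [1] is frame-invariant.

The closed-loop system is

$$
\dot q=u,\qquad \dot e=f(q)-\dot v_c. \tag{4}
$$

In particular, $|\dot e|\le L:=A_N+\bar a$ while $q\in\mathcal Q$.

**Definition 1.** A controller achieves *global $\delta$-tracking* if there is a compact set $K\subset\mathcal Q$ such that the following hold for all commands satisfying Assumption 1.

- Every solution of (4) starting in $\mathcal Q\times\mathbb R^n$ exists and remains in $\mathcal Q\times\mathbb R^n$ for all $t\ge0$.
- For every compact set of initial states in $\mathcal Q\times\mathbb R^n$, there is a time $T$, independent of the command, such that $q(t)\in K$ and $|e(t)|\le\delta$ for all $t\ge T$.

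These properties imply both conclusions of [1, Theorem 1]: the trajectories exist with $v_o$ bounded, and the velocity error is ultimately bounded.

## III. Controller Design and Main Result

### A. Potentials for Velocity Tracking of the Object

Define on $\mathcal Q$ the barrier

$$
\Phi(q)=|q|^2+\sum_i\frac1{|q_i|^2-\rho^2}+\sum_{i<j}\frac1{|q_i-q_j|^2-4D^2}, \tag{5}
$$

where the last sum is omitted in the basic model. Our potentials depend on a parameter

$$
\xi=(\theta,a,y)\in\Xi:=\mathbb S\times\bar a\mathbb B\times\mathbb T^n.
$$

In closed loop, with a design constant $\nu\in(0,1]$, this parameter is

$$
\theta=-\frac e{|e|},\qquad a=\dot v_c,\qquad y=\frac{v_c}{\nu\delta}\pmod{2\pi}. \tag{6}
$$

A *potential* is a smooth function $W:\mathcal Q\times\Xi\to\mathbb R$ such that $W(q,\xi)=\Phi(q)$ for all $\xi$ and all $q$ outside one compact subset of $\mathcal Q$. It has *margin* $\gamma_0\in(0,L]$ *outside* a relatively open set $\mathcal E\subset\Xi$ if

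$$
\nabla_qW(q,\xi)=0,\quad \xi\notin\mathcal E\quad\Longrightarrow\quad\theta^T(f(q)-a)>\gamma_0. \tag{7}
$$

Since $\frac d{dt}|e|=-\theta^T(f(q)-a)$, condition (7) says that every critical point reduces the error, including the saddles and maxima.

### B. Control of the Mobile Robots

Given a potential $W$, choose $\beta$ such that $W=\Phi$ and $\nabla\Phi\ne0$ whenever $\Phi(q)\ge\beta$. Lemma 1 below shows that this is possible. With a gain $k>0$, the controller is

$$
u=-\frac k\delta\,(1-z)\,\frac{\nabla_qW(q,\xi)}{\sqrt{1+|\nabla_qW(q,\xi)|^2}},
\qquad z=\zeta(\Phi(q)-\beta)\,\zeta\Big(\frac{4|e|}\delta\Big). \tag{8}
$$

Although $\theta$ is undefined at $e=0$, the law (8) is well defined and smooth there. Indeed, near a point $(q,0)$ we have $z\equiv1$ if $\Phi(q)<\beta+1$, and $W\equiv\Phi$ if $\Phi(q)>\beta$.

### C. Main Result

**Theorem 1.** *Consider system (1) with $n\ge2$ and $N\ge1$, in either model, under Assumption 1. For any $\delta>0$, a controller of the form (3) achieving global $\delta$-tracking exists if and only if*

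$$
\bar a<A_N\qquad\text{and}\qquad(N\ge2\ \text{ or }\ n\text{ is even}). \tag{9}
$$

*Moreover, the following properties hold.*

*(i) Under (9), there are a potential $W$ and constants $\nu,k,\gamma>0$ such that, for every $\delta\in(0,1]$, the smooth controller (8) achieves global $\delta$-tracking with*

$$
|v_i(t)-v_o(t)|\le\frac k\delta,\qquad |e(t)|\le\max\{\delta,\ |e(0)|+c\delta-\gamma t\}\qquad(t\ge0). \tag{10}
$$

*The constant $c$ is uniform for $q(0)$ in a compact subset of $\mathcal Q$. It does not depend on $\delta$, $e(0)$ or the command.*

*(ii) Suppose that a controller (3) achieves global $\delta$-tracking, and that $|u_i|\le U$ for all $i$ whenever $q\in K$ and $|e|\le\delta$. Then $U\ge\bar a\rho/(2\delta)$. Hence the order $1/\delta$ in (10) is optimal when $\rho>0$.*

The second theorem shows that frame invariance costs nothing in even dimensions, while in odd dimensions it costs the strength of a whole robot.

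**Theorem 2.** *In the setting of Theorem 1, consider global $\delta$-tracking by frame-invariant controllers.*

*(i) For even $n$, it is achievable if and only if $\bar a<A_N$.*

*(ii) For odd $n$, it is achievable only if $\bar a<A_{N-1}$. In the basic model, this condition is also sufficient.*

*In both sufficiency statements, the controller can be taken of the form (8), depending only on $(q,e)$ and not on $J$. For $\delta\in(0,1]$, it satisfies (10) with any prescribed positive $\gamma<A_N-\bar a$ in (i), and any prescribed positive $\gamma<A_{N-1}-\bar a$ in (ii).*

**Remark 2.** The stability proof uses (8) only where $z=0$. One may therefore add $z\,u^0$ to (8), for any locally Lipschitz law $u^0$, and keep global $\delta$-tracking and the error estimate in (10). With $\beta$ chosen large, the result coincides with $u^0$ whenever $|e|\le\delta/4$ and $q$ lies in a prescribed compact set. In particular, the QP controller of [1] can be retained for small errors.

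## IV. Proof

We first show that a potential with a margin yields tracking. We then construct such potentials, and finally prove the necessary conditions.

### A. Properties of the Configuration Space

**Lemma 1.** *In either model, the following hold.*

*(a) $|f|<A_N$ on $\mathcal Q$. For every $b<A_N$, there are $q^1,\dots,q^m\in\mathcal Q$ with $\min_{\theta\in\mathbb S}\max_j\theta^Tf(q^j)>b$.*

*(b) $\mathcal Q$ is connected. For odd $n$, its Euler characteristic $\chi(\mathcal Q)$ is nonzero.*

*(c) The sublevel sets of $\Phi$ and the set of its critical points are compact.*

*Proof.* (a) Clearly $A_N>0$. Suppose $|f(q)|=A_N$, and put $\theta=f(q)/A_N$. Some robot contributes positively to $\theta^Tf(q)$. Moving it slightly toward the object's center keeps $q$ in the open set $\mathcal Q$ and increases $\theta^Tf$, a contradiction. Next, rotational symmetry gives $\sup_q\theta^Tf(q)=A_N$ for every $\theta$. So the open sets $\{\theta:\theta^Tf(q)>b\}$, $q\in\mathcal Q$, cover $\mathbb S$. Take a finite subcover.

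(b) Let $\mathcal C$ be the set obtained by replacing the lower bounds $\rho$ and $2D$ in the definition of $\mathcal Q$ by zero. For $q\in\mathcal C$, let $\lambda(q)$ be the largest of the ratios $\rho/|q_i|$ and, in the collision-free model, $2D/|q_i-q_j|$. The homotopy $q\mapsto(1+t\lambda(q))q$, $t\in[0,1]$, preserves both $\mathcal C$ and $\mathcal Q$, and ends in $\mathcal Q$. Thus $\mathcal Q$ is homotopy equivalent to $\mathcal C$.

In the basic model, $\mathcal C=(\mathbb R^n\setminus\{0\})^N$. In the collision-free model, $\mathcal C$ is an iterated fiber bundle whose fibers are $\mathbb R^n$ with $1,\dots,N$ points removed [14]. The space $\mathbb R^n$ with $l$ points removed is connected, and has Euler characteristic $1+l$ for odd $n$. Hence $\mathcal Q$ is connected, and for odd $n$ its Euler characteristic is $2^N$ or $(N+1)!$, respectively.

(c) The sublevel sets are compact by (5). The critical values of the rational function $\Phi$ form a semialgebraic subset of $\mathbb R$, by the Tarski–Seidenberg theorem. This set has measure zero by Sard's theorem, so it is finite. The critical points therefore form a closed subset of a sublevel set. ∎

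We also use two standard facts about manifolds without boundary.

**(F1)** *A smooth function with compact critical set can be changed on a compact set into a smooth function with finitely many critical points.*

To see this, embed the manifold in a Euclidean space. Let $\varphi$ be a compactly supported cutoff equal to $1$ on an open neighborhood $O$ of the critical set, and add $\varphi\ell$ with $\ell$ linear. For small $\ell$, there are no critical points outside $O$. For almost every $\ell$, those in $O$ are nondegenerate [15, Ch. 1, §7]. The critical set is then compact and discrete.

**(F2)** *On a connected manifold of dimension at least two, any finite list of distinct points can be sent to any other such list of the same length by a compactly supported diffeomorphism* [16].

### B. Stability Property of the Closed-Loop System

**Lemma 2.** *Let $W$ have margin $\gamma_0$ outside $\mathcal E$, and let $\nu\in(0,1]$ and $\varepsilon\in[0,1/4]$. Suppose that the signal (6) satisfies*

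$$
2L\,\operatorname{meas}\{t\in[t_1,t_2]:\xi(t)\in\mathcal E\}\le\varepsilon\,(t_2-t_1+\delta) \tag{11}
$$

*for every $\delta\in(0,1]$, every command satisfying Assumption 1, and every $C^1$ function $e$ on an interval $[t_1,t_2]$ with $|\dot e|\le L$ and $|e|\ge\delta/2$. Then, for every $\gamma\in(0,\gamma_0-\varepsilon)$, there is a gain $k$ for which the conclusion of Theorem 1(i) holds.*

*Proof.* Put

$$
K=\{\Phi\le\beta+2\},\qquad \Gamma(q,\xi)=\frac{|\nabla_qW|^2}{\sqrt{1+|\nabla_qW|^2}}.
$$

*Step 1: choice of the gain.* By (7), $\Gamma$ is positive on the compact set

$$
\{(q,\xi)\in K\times(\Xi\setminus\mathcal E):\theta^T(f(q)-a)\le\gamma_0\}.
$$

Choose $\mu>0$ with $\mu\Gamma\ge2L$ on this set. Since $\theta^T(f-a)\ge-L\ge\gamma_0-2L$ everywhere, we obtain

$$
\theta^T(f(q)-a)+\mu\Gamma(q,\xi)\ge\gamma_0-2L\,\mathbf 1_{\mathcal E}(\xi)\qquad\text{on }K\times\Xi. \tag{12}
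$$

Let $M>0$ bound $|W|$ and the norm of its derivative in $\xi$ on $K\times\Xi$. Set

$$
\Lambda=2L+J+\frac{\bar a}\nu,\qquad k=\mu M\max\Big\{8,\ \frac\Lambda{\gamma_0-\varepsilon-\gamma}\Big\}. \tag{13}
$$

None of these constants depends on $\delta$. The speed bound in (10) is immediate from (8).

*Step 2: motion of the robots.* Where $\Phi\ge\beta+2$, we have $z=0$ and $W=\Phi$, so $\dot\Phi=-(k/\delta)\Gamma<0$. Thus $q(t)$ stays in a sublevel set of $\Phi$, and $K$ is forward invariant. As $|\dot e|\le L$, every solution exists in $\mathcal Q\times\mathbb R^n$ for all $t\ge0$.

For any $\beta'>\beta+2$, the function $\Gamma$ has a positive lower bound on the compact set $\{\beta+2\le\Phi\le\beta'\}$. Hence, if $\Phi(q(0))\le\beta'$, then $q(t)\in K$ for all $t\ge t_0:=c_0\delta$, where $c_0$ depends on the initial state only through $\beta'$.

*Step 3: decrease of the error.* Consider an interval $[t_1,t_2]\subset[t_0,\infty)$ on which $|e|\ge\delta/2$. On it, $z=0$ and $|\dot\theta|\le|\dot e|/|e|\le2L/\delta$. Since $\delta\le1$, this gives $|\dot\xi|\le\Lambda/\delta$. Define

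$$
V=|e|+\frac{\mu\delta}k\,W(q,\xi).
$$

By (8), (12) and (13),

$$
\dot V\le-\theta^T(f(q)-a)-\mu\Gamma+\frac{\mu M\Lambda}k\le-\gamma-\varepsilon+2L\,\mathbf 1_{\mathcal E}(\xi).
$$

Also, $V$ differs from $|e|$ by at most $\delta/8$. Integrating, and using (11) with $\varepsilon\le1/4$, we get

$$
|e(t_2)|\le|e(t_1)|+\frac\delta2-\gamma(t_2-t_1). \tag{14}
$$

*Step 4: the estimate.* Let $t\ge t_0$ and $|e(t)|>\delta$. Let $t_1\ge t_0$ be the least time such that $|e|\ge\delta/2$ on $[t_1,t]$. If $t_1>t_0$, then $|e(t_1)|=\delta/2$, and (14) gives the contradiction $|e(t)|\le\delta$. Therefore $t_1=t_0$, and

$$
|e(t)|\le|e(0)|+(L+\gamma)t_0+\frac\delta2-\gamma t.
$$

This inequality also holds for $t\le t_0$, because $|\dot e|\le L$. So (10) holds with $c=(L+\gamma)c_0+1/2$. Together with Step 2, it gives global $\delta$-tracking. ∎

If $W$ depends only on $(q,\theta)$ and $\mathcal E=\emptyset$, we may take $\varepsilon=0$ and $\Lambda=2L$ in this proof. The controller then depends only on $(q,e)$, and $J$ plays no role.

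### C. Construction of the Potentials

The first construction turns any continuous force allocation into a potential.

**Lemma 3.** *Let $s:\mathbb B\to\mathcal Q$ be continuous and let $\eta>0$. There is a potential $W(q,\theta)$ such that $\nabla_qW(q,\theta)=0$ implies $|f(q)-f(s(\theta))|<\eta$.*

*Proof.* By compactness and continuity, we can choose a polynomial approximation $\tilde s$ of $s$ and a radius $r>0$ with two properties. The closed $2r$-neighborhood of $\tilde s(\mathbb B)$ lies in $\mathcal Q$, and $|q-\tilde s(\theta)|<r$ implies $|f(q)-f(s(\theta))|<\eta$.

By (F1), change $\Phi$ on a compact set into a function $\Phi_1$ with finitely many critical points. By (F2), a compactly supported diffeomorphism $H$ of $\mathcal Q$ sends them all into the open $r$-ball about $\tilde s(0)$. For $\theta\in\mathbb S$, let $H_\theta$ be the time-one map of

$$
\frac{dq}{dt}=\zeta\Big(\frac{|q-\tilde s(t\theta)|}r\Big)\,\frac d{dt}\tilde s(t\theta),\qquad t\in[0,1].
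$$

The diffeomorphisms $H_\theta$ and their inverses depend smoothly on $\theta$, and equal the identity outside a fixed compact subset of $\mathcal Q$. For $|x|<r$, the curve $\tilde s(t\theta)+x$ solves this equation. So $H_\theta$ sends the $r$-ball about $\tilde s(0)$ onto the $r$-ball about $\tilde s(\theta)$. Therefore $W(\cdot,\theta)=\Phi_1\circ H^{-1}\circ H_\theta^{-1}$ is a potential whose critical points all lie within $r$ of $\tilde s(\theta)$. ∎

The second construction reaches the full bound $A_N$ by using a rotation without fixed directions.

**Lemma 4.** *Let $n$ be even and $b<A_N$. There is a potential $W(q,\theta)$ such that $\nabla_qW(q,\theta)=0$ implies $\theta^Tf(q)>b$.*

*Proof.* Identify $\mathbb R^n$ with $\mathbb C^{n/2}$, and let $S_t$ multiply every $q_i$ by $\exp(\mathrm it)$. This is a free smooth action of $\mathbb T$ on $\mathcal Q$ that preserves $\Phi$. Apply (F1) on the quotient manifold $\mathcal Q/\mathbb T$ and lift the result. We obtain an invariant function $\Phi_1$, equal to $\Phi$ outside a compact set, whose critical set consists of finitely many orbits.

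Take $q^1,\dots,q^m$ from Lemma 1(a), and select $m$ distinct points on each critical orbit. By (F2), a compactly supported diffeomorphism $H$ sends the $j$th point of each orbit as close to $q^j$ as we wish, for all $j$. Consequently, for each critical orbit $\{S_tx:t\in\mathbb T\}$, the open set

$$
\mathcal G_x=\{(t,\theta)\in\mathbb T\times\mathbb S:\theta^Tf(H(S_tx))>b\}
$$

meets every circle $\mathbb T\times\{\theta\}$.

Choose a smooth function $\alpha_x\ge0$ on $\mathbb T\times\mathbb S$ that is positive exactly on $\mathcal G_x$. Dividing by its mean over $t$, we may assume that this mean is $1$ for every $\theta$. Then

$$
w(S_tx,\theta)=\int_0^t\big(1-\alpha_x(t',\theta)\big)\,dt'
$$

is well defined on the orbit. Extend $w$ from these finitely many disjoint compact submanifolds to a smooth, compactly supported function on $\mathcal Q\times\mathbb S$. Write $Zw(q,\theta)=\frac d{dt}w(S_tq,\theta)\big|_{t=0}$. By construction,

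$$
\nabla\Phi_1(q)=0,\quad\theta^Tf(H(q))\le b\quad\Longrightarrow\quad Zw(q,\theta)=1. \tag{15}
$$

We claim that, for all small $\eta>0$ and all $\theta$, every critical point $q$ of $\Phi_1+\eta w(\cdot,\theta)$ satisfies $\theta^Tf(H(q))>b$. Otherwise there are counterexamples $(q^{(l)},\theta^{(l)})$ with $\eta_l\to0$. Each lies in the support of $w$ or has $\nabla\Phi_1(q^{(l)})=0$. So a subsequence converges in $\mathcal Q\times\mathbb S$, and its limit satisfies the premises of (15). On the other hand, $Z\Phi_1\equiv0$, so criticality forces $Zw(q^{(l)},\theta^{(l)})=0$. This contradicts (15) in the limit.

For such an $\eta$, take $W(\cdot,\theta)=(\Phi_1+\eta w(\cdot,\theta))\circ H^{-1}$. ∎

The third construction works in every dimension. It blends finitely many potentials from Lemma 3, and the blend may have harmful critical points during transitions. When the commanded acceleration is small, a single potential suffices. When it is not small, the variable $y$ in (6) moves quickly, and we use it to keep the transitions brief.

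**Lemma 5.** *Let $N\ge2$ and $\bar a<A_N$. Then the hypotheses of Lemma 2 can be satisfied with $\varepsilon<\gamma_0$.*

*Proof.* *Step 1: a family of potentials.* Place two robots at $q_2=-q_1$, with $\max\{\rho,D\}<|q_1|<R$. Place the others far from the object and from one another. This configuration lies in $\mathcal Q$ and has $f=0$. The map $x\mapsto-\kappa(|x|)x/|x|$ is a homeomorphism from $\{0<|x|<R\}$ onto $\{0<|x|<\kappa(0)\}$. By moving robot 1 slightly, we thus obtain, for some $b_0>0$, a continuous map $s:\mathbb B\to\mathcal Q$ with $f(s(x))=2b_0x$. Lemma 3 gives a potential $W_0(q,\theta)$ whose critical points satisfy $\theta^Tf>b_0$.

Choose $\gamma_0>0$ with $4\gamma_0\le b_0$ and $\bar a+4\gamma_0<A_N$. Take $q^1,\dots,q^m$ from Lemma 1(a) with $b=\bar a+4\gamma_0$. Lemma 3, applied to the constant maps $s\equiv q^j$, gives potentials $W_j$ whose critical points satisfy $|f-f(q^j)|<\gamma_0$. Define

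$$
\sigma_0(\theta,a)=b_0-\theta^Ta,\qquad \sigma_j(\theta,a)=\theta^T(f(q^j)-a)-\gamma_0\quad(1\le j\le m).
$$

Then $\max_j\sigma_j>3\gamma_0$ on $\Xi$, and for $0\le j\le m$,

$$
\nabla_qW_j(q,\theta)=0\quad\Longrightarrow\quad\theta^T(f(q)-a)>\sigma_j(\theta,a). \tag{16}
$$

*Step 2: blending.* Let $0<\nu\le\min\{1,\gamma_0\}$, and put

$$
\tau(y)=\gamma_0\Big(\frac32+\sum_{l=1}^n3^{-l}\sin y_l\Big),\qquad
g_j(\xi)=1-\zeta\Big(1+\frac{\sigma_j(\theta,a)-\tau(y)}\nu\Big).
$$

We have $\gamma_0<\tau<2\gamma_0$. Also, $g_j=0$ if $\sigma_j\le\tau$, and $g_j=1$ if $\sigma_j\ge\tau+\nu$. In particular, at every $\xi$ some $g_j$ equals $1$. The weights in

$$
W(q,\xi)=\sum_{j=0}^m g_j(\xi)\prod_{i<j}\big(1-g_i(\xi)\big)\,W_j(q,\theta) \tag{17}
$$

therefore sum to $1-\prod_j(1-g_j)=1$, so $W$ is a potential. Define the relatively open set

$$
\mathcal E=\{\xi\in\Xi:\ g_0<1,\text{ and }0<g_j<1\text{ for some }j\in\{0,\dots,m\}\}.
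$$

If $\xi\notin\mathcal E$, then $W(\cdot,\xi)=W_j(\cdot,\theta)$ for the first $j$ with $g_j=1$. For this index, $\sigma_j>\tau>\gamma_0$. By (16), $W$ has margin $\gamma_0$ outside $\mathcal E$.

Moreover, $g_0<1$ implies $\sigma_0<3\gamma_0$, and hence $\theta^Ta>\gamma_0$. Thus

$$
\xi\in\mathcal E\quad\Longrightarrow\quad|a|>\gamma_0\ \text{ and }\ |\tau(y)-\sigma_j(\theta,a)|<\nu\text{ for some }j. \tag{18}
$$

If $\bar a\le\gamma_0$, then $\mathcal E$ is empty and we are done. Assume from now on that $\bar a>\gamma_0$.

*Step 3: the function $\tau$ is constant on no line.* Let $a\ne0$, and let $l$ be the first index with $a_l\ne0$. In $r\mapsto\tau(y+ra)$, the terms of frequency $|a_l|$ add up to a sinusoid of amplitude at least $\gamma_0(3^{-l}-\sum_{i>l}3^{-i})>0$. So this analytic function is nonconstant, and its level sets have measure zero. Define

$$
\omega(\eta)=\sup\ \operatorname{meas}\{r\in[-1,1]:|\tau(y+ra)-\sigma|\le\eta\},
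$$

where the supremum is over $y\in\mathbb T^n$, $\gamma_0\le|a|\le\bar a$ and $\sigma\in\mathbb R$.

We claim that $\omega(\eta)\to0$ as $\eta\to0$. Otherwise there is a sequence of these sets, with $\eta\to0$, whose measures are at least some $m_0>0$. Their parameters $(y,a,\sigma)$ lie in a compact set, so we may assume that they converge. The points that belong to infinitely many of the sets form a set of measure at least $m_0$. At these points, the limiting parameters satisfy $\tau(y+ra)=\sigma$, a contradiction.

*Step 4: the time spent in $\mathcal E$.* Let $\delta$, $v_c$ and $e$ be as in (11), and put $h=\nu\delta$. Divide $[t_1,t_2]$ into at most $(t_2-t_1)/h+1$ intervals of length at most $h$. Suppose that one of them, $I$, contains a time $t_*$ with $\xi(t_*)=(\theta_*,a_*,y_*)\in\mathcal E$. Then $|a_*|>\gamma_0$. For $t=t_*+hr\in I$, we have $|r|\le1$ and

$$
|\theta(t)-\theta_*|\le2L\nu,\qquad|a(t)-a_*|\le J\nu,\qquad|y(t)-y_*-ra_*|\le J\nu.
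$$

The last bound is Taylor's formula for the lift $y=v_c/h$. The Lipschitz constants of $\tau$ and of the $\sigma_j$ do not depend on $\nu$ or $\delta$. By (18), $\xi(t)\in\mathcal E$ therefore implies

$$
|\tau(y_*+ra_*)-\sigma_j(\theta_*,a_*)|\le C\nu\quad\text{for some }j,
$$

where $C$ is independent of $\nu$, $\delta$, $v_c$ and $e$. So the time spent in $\mathcal E$ during $I$ is at most $(m+1)h\,\omega(C\nu)$. Summing over the intervals, the total time is at most $(m+1)\omega(C\nu)(t_2-t_1+\delta)$. By Step 3, a sufficiently small $\nu$ gives (11) with $\varepsilon=\min\{1/4,\gamma_0/2\}$. ∎

### D. Sufficiency in Theorems 1 and 2

If $N\ge2$ and $\bar a<A_N$, Lemmas 5 and 2 give Theorem 1(i).

Suppose that $n$ is even and $0<\gamma<A_N-\bar a$. Apply Lemma 4 with $b\in(\bar a+\gamma,A_N)$. The resulting potential depends only on $(q,\theta)$ and has margin $b-\bar a$ with $\mathcal E=\emptyset$. Lemma 2 now gives the sufficiency in Theorem 2(i), and the remaining case of Theorem 1(i).

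For Theorem 2(ii), consider the basic model and let $0<\gamma<A_{N-1}-\bar a$. Choose $r\in(\rho,R)$ with $(N-1)\kappa(r)>\bar a+\gamma$. Choose distinct points $\vartheta_1,\dots,\vartheta_N\in\mathbb S$, and $\eta>0$ so small that the caps $\{\theta\in\mathbb S:|\theta-\vartheta_i|<2\eta\}$ are disjoint.

On the closed set $\{\theta\in\mathbb S:|\theta-\vartheta_i|\ge\eta\}$, the map $\theta\mapsto-\theta$ takes values in $\mathbb S\setminus\{-\vartheta_i\}$, which is homeomorphic to $\mathbb R^{n-1}$. By Tietze's theorem, it extends to a continuous map $d_i:\mathbb B\to\mathbb S$. Define $s:\mathbb B\to\mathcal Q$ by

$$
s_i(x)=\Big[r+(R-r)\,\zeta\Big(\frac{|x-\vartheta_i|}\eta\Big)\Big]d_i(x).
$$

In the configuration $s(\theta)$, robot $i$ exerts no force if $|\theta-\vartheta_i|\le\eta$. Otherwise its force is a nonnegative multiple of $\theta$, and it equals $\kappa(r)\theta$ if $|\theta-\vartheta_i|\ge2\eta$. Since the caps are disjoint,

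$$
\theta^Tf(s(\theta))\ge(N-1)\kappa(r)>\bar a+\gamma\qquad\text{for all }\theta\in\mathbb S.
$$

Lemma 3 gives a potential $W(q,\theta)$ with margin greater than $\gamma$ and $\mathcal E=\emptyset$. Lemma 2 finishes the argument.

### E. Necessity in Theorems 1 and 2

Suppose that a controller achieves global $\delta$-tracking. The properties in Definition 1 then also hold for the *ramps* $v_c(t)=at$ with $|a|\le\bar a$. Indeed, for all large $t_1$, the command defined by $v_c(0)=0$ and $\dot v_c(t)=\zeta(t/t_1)a$ satisfies Assumption 1 and agrees with the ramp on $[0,t_1]$. Neither $K$ nor $T$ depends on $t_1$.

*1) The acceleration bound.* Suppose $\bar a\ge A_N$, and take the ramp with slope $\bar a\theta$ for some $\theta\in\mathbb S$. By Lemma 1(a), $\theta^T\dot e\le\max_K|f|-\bar a<0$ for all $t\ge T$. Then $e$ is unbounded, a contradiction. So $\bar a<A_N$.

*2) A nonzero degree in odd dimensions.* Let $n$ be odd. Put $\Omega=\mathcal Q\times\mathbb R^n$ and $\mathcal K=K\times\delta\mathbb B$. For $v_c\equiv0$, the closed-loop system is the locally Lipschitz vector field

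$$
G(q,e)=\big(u(q,e,0,0),\,f(q)\big).
$$

The compact set $\mathcal K$ absorbs every compact subset of $\Omega$. Its omega-limit set is therefore a compact, invariant, asymptotically stable set with basin $\Omega$ [17]. By Wilson's converse theorem [18], there is a smooth proper function $\Omega\to[0,\infty)$ that vanishes exactly on this set and has negative derivative along $G$ elsewhere; see also [13, §2.2].

Let $\mathcal M$ be a sublevel set of this function that contains $\mathcal K$ in its interior. It is a compact manifold with boundary, $-G$ points outward on $\partial\mathcal M$, and the flow gives a deformation retraction of $\Omega$ onto $\mathcal M$. The Poincaré–Hopf theorem [19, §6] and Lemma 1(b) yield, for the Brouwer degree,

$$
\deg(-G,\operatorname{int}\mathcal M,0)=\chi(\mathcal M)=\chi(\mathcal Q)\ne0. \tag{19}
$$

*3) One robot in an odd dimension.* Let $N=1$. The degree in (19) is unchanged by small perturbations, so $G-(0,\lambda\hat q_1)$ has a zero for small $\lambda>0$. This is impossible, because

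$$
\hat q_1^T\big(f(q)-\lambda\hat q_1\big)=-\kappa(|q_1|)-\lambda<0.
$$

This step is an instance of [13, Theorem 1]. With part 1), it proves that (9) is necessary.

*4) Frame-invariant controllers in odd dimensions.* Let $u=u(q,e,\dot v_c)$. For $\lambda\in[0,\bar a]$, define

$$
G_\lambda(q,e)=\big(u(q,e,\lambda\hat q_1),\ f(q)-\lambda\hat q_1\big),
$$

so that $G_0=G$. A zero $(q^*,e^*)$ of $G_\lambda$ is an equilibrium of (4) under the ramp with the constant slope $\lambda\hat q_1^*$. It must therefore lie in $\mathcal K$. Hence no $G_\lambda$ vanishes on $\partial\mathcal M$.

By (19) and the homotopy invariance of the degree, $G_{\bar a}$ has a zero $(q,e)$. At this zero,

$$
\bar a=\hat q_1^Tf(q)\le\Big|\sum_{i=2}^N\kappa(|q_i|)\,\hat q_i\Big|.
$$

By part 3), $N\ge2$. The configuration $(q_2,\dots,q_N)$ is admissible for $N-1$ robots, so Lemma 1(a) gives $\bar a<A_{N-1}$.

*5) The speed bound.* Let $n\ge2$ be arbitrary and let $U$ be as in Theorem 1(ii). Since any larger number is also a bound, it suffices to treat $U>0$. Fix the ramp with slope $\bar a\theta$, $\theta\in\mathbb S$. Consider the compact family of initial states

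$$
q_i(0)=(R+3iD)\,x_i,\qquad e(0)=0,\qquad x=(x_1,\dots,x_N)\in\mathbb S\times\dots\times\mathbb S.
$$

They are admissible in both models. Let $T$ be the corresponding time in Definition 1.

By continuous dependence on initial states, the map $x\mapsto(\hat q_1(T),\dots,\hat q_N(T))$ is homotopic to the identity of $\mathbb S\times\dots\times\mathbb S$. It has degree one, so it is onto. Thus some solution has $\hat q_i(T)=\theta$ for every $i$, which means that all robots are in front of the object.

For this solution, $\theta^Tq_i(T)>\rho$. Hence $\theta^Tq_i>0$ throughout $[T,T+\rho/U]$ for every $i$. On this interval, $\theta^Tf(q)\le0$, so $\theta^T\dot e\le-\bar a$. Since $|e|\le\delta$ at both endpoints, $\bar a\rho/U\le2\delta$.

Theorems 1 and 2 are now proved. ∎

## V. An Example

For the basic model in the plane, a potential can be written in closed form. Lemma 2 uses only the smoothness of $\Phi$ and the properties in Lemma 1(c). We may therefore fix $r_0\in(\rho,R)$ and replace (5) by

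$$
\Phi(q)=\sum_i\phi(|q_i|),\qquad\phi(r)=r+\frac{(r_0-\rho)^2}{r-\rho}.
$$

The only critical point of $\phi$ on $(\rho,\infty)$ is $r_0$. Let $r_i=|q_i|$, and let $\varphi_i$ be the oriented angle from $-\theta$ to $q_i$. For $\lambda\in(0,1)$ and $0<2d<r_0-\rho$, put

$$
W(q,\theta)=\sum_{i=1}^N\Big[\phi(r_i)+\eta\,\zeta\Big(\frac{|r_i-r_0|}d\Big)\frac{\sin\varphi_i}{1-\lambda\cos\varphi_i}\Big].
$$

On the set $d\le|r-r_0|\le2d$, the derivative $\phi'$ is bounded away from zero. So, for small $\eta>0$, $\partial W/\partial r_i$ vanishes only at $r_i=r_0$. There,

$$
\frac{\partial W}{\partial\varphi_i}=\eta\,\frac{\cos\varphi_i-\lambda}{(1-\lambda\cos\varphi_i)^2}.
$$

Thus $W(\cdot,\theta)$ has exactly $2^N$ critical points, and all of them satisfy $\theta^Tf=N\lambda\kappa(r_0)$. This value tends to $A_N$ as $\lambda\to1$ and $r_0\to\rho$.

The simulation in [1] uses three robots with $k_f=30$, $D=0.2$ and $D_o=0.6$, and a command with $|\dot v_c|=\pi/10$. Take instead $N=1$, $\rho=0.78$, $r_0=0.785$ and $\lambda=0.8$. Then $\lambda\kappa(r_0)=0.36>\pi/10$. By Lemma 2, one robot tracks this command to any prescribed accuracy from every admissible state, while the indentation stays below $0.02$.

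With the same physical parameters and $\rho=0$, the exact threshold for three robots in the plane is $72$. For four robots in $\mathbb R^3$ it is $96$, and it falls to $72$ for frame-invariant controllers.

## VI. Conclusions

We have determined when locally Lipschitz memoryless feedback of the form (3) achieves global practical transport of a spherical object in dimension $n\ge2$. The commanded acceleration must stay below the physical limit of the team, and odd dimensions require two robots. Under these conditions, a smooth controller reaches any prescribed accuracy while respecting indentation limits and avoiding collisions.

One threshold remains open. For frame-invariant controllers in the collision-free model, with $n$ odd and $N\ge2$, we know only that it is positive, by the potential $W_0$ of Lemma 5, and at most $A_{N-1}$. The general controller is centralized, its constants come from compactness arguments, and the robots may keep moving around the object. The necessary conditions do not cover hybrid or discontinuous controllers, or those that use absolute position. Explicit collision-free potentials and robots with inertia are natural subjects for further work.
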